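# Ceilings with Variable Denominators: Interpolants for Linear Integer Arithmetic with Polynomially Many Arithmetic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griggio, Le and Sebastiani showed that, once the ceiling function is added to linear integer arithmetic (LA(ℤ)), interpolants can be read off cutting-plane proofs without blow-up. Such proofs can be exponentially long, so this leaves open how much of the cost of interpolation is due to the integers.

We answer this question for a slightly larger signature. It has if-then-else terms, and ceilings whose denominator is a term with a bound written in binary. Formulas are quantifier-free DAGs and variables are unbounded. First, interpolation in this signature reduces in polynomial time to interpolation for equality with uninterpreted functions (EUF), and it admits polynomial-size interpolants if and only if EUF does. Second, every unsatisfiable problem has binary, sequence and tree interpolants whose arithmetic part has size polynomial in the input. This holds unconditionally. The Boolean part may be large, but it is polynomial if NP ⊆ P/poly. In the same signature, quantifier elimination can require an exponentially large arithmetic part.

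## 1. Introduction

An interpolant for an inconsistent pair $(A,B)$ is a consequence of $A$ that contradicts $B$ and uses only uninterpreted symbols common to both. Model checkers use interpolants, usually arranged in inductive sequences or trees, as candidate invariants [Rüm26]. For EUF and for rational linear arithmetic, they can be extracted efficiently from standard SMT refutations [McM05].

The integers have proved harder. The standard signature of LA(ℤ) does not always admit quantifier-free interpolants. Modular equalities restore them [JCG08, BKRW10, KLR10], but may make them exponentially larger than a cutting-plane proof. Griggio, Le and Sebastiani [GLS12] removed this blow-up by adding the ceiling function. Their bound is relative to a proof, which may itself be exponential. In terms of the input, the best general bound we know of comes from quantifier elimination and is exponential [HKM+24, CMS24].

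Some blow-up is to be expected, since polynomial-size interpolants for propositional logic would put NP ∩ coNP in P/poly [Mun84]. The question is how much the integers add. For satisfiability they add only a polynomial, because small solutions exist and can be written in bits. This argument fails for interpolation: an interpolant must be correct for all values of the shared variables, however large.

We take the idea of [GLS12] one step further. Our signature $\Sigma^*$ (§3) has if-then-else terms and allows the denominator of a ceiling to be a bounded *term*. Any LA(ℤ)-solver can handle it after polynomial preprocessing. Our contribution has two parts.

First (§5), we show that **interpolation for LA(ℤ) in $\Sigma^*$ reduces in polynomial time to interpolation for EUF**. Moreover, one of the two theories has polynomial-size interpolants if and only if the other does. The reason is that a large integer $y$ behaves like an uninterpreted function $p\mapsto y \bmod p$ on the primes. Everything else that a formula can observe about its shared variables fits in polynomially many bits (§4).

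Second (§6), we show that **every unsatisfiable problem has sequence and tree interpolants in $\Sigma^*$ whose arithmetic part has polynomial size**. Only the number of Boolean connectives can be large, and a superpolynomial lower bound on it would prove NP ⊄ P/poly. This does not follow by iterating binary interpolation, which would compose a polynomial with itself at every step. We obtain the interpolants by rounding the value of a zero-sum game, with a different threshold at each position.

The second result fails for quantifier elimination, and it fails if denominators must be constants (§3.3). Related work is discussed in §7, and §8 concludes.

## 2. Background: interpolation in SMT

We use the following conventions.

- Formulas are quantifier-free DAGs with constants in binary.
- The *size* $|\varphi|$ counts nodes, edges and the digits of constants. The *arithmetic size* is the same count without the Boolean connectives and the edges to their arguments.
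- The standard signature $\Sigma$ of LA(ℤ) has integer constants, addition, multiplication by constants, and atoms $t\le0$.
- EUF-formulas may contain equality, uninterpreted constants, functions and predicates, and if-then-else terms.
- For an affine form $f$, we write $\bar f$ for its linear part. Its *norm* is the sum of the absolute values of its coefficients and its constant.

### 2.1. Interpolants

A theory has *polynomial interpolants* in a signature if every inconsistent pair of total size $n$ has an interpolant of size $\mathrm{poly}(n)$ in that signature.

Let the nodes $\tau$ of a rooted tree carry formulas $\varphi_\tau$ whose conjunction is unsatisfiable. Let $A_\tau$ be the conjunction over the subtree at $\tau$, let $B_\tau$ be the conjunction over the other nodes, and let $y_\tau$ be their common variables. A *tree interpolant* is a family of formulas $I_\tau(y_\tau)$ such that $I_{\rm root}\equiv\bot$ and
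$$\varphi_\tau\wedge\bigwedge_{\sigma\text{ child of }\tau}I_\sigma\ \models\ I_\tau\qquad\text{for every }\tau .$$
Paths give inductive sequences of interpolants, and the path with two nodes gives ordinary interpolants.

### 2.2. Standard tools

Rational linear systems and systems of linear Diophantine equations can be solved in polynomial time, and Hermite normal forms can be computed in polynomial time [Sch86]. Primality is in P [AKS04]. If NP ⊆ P/poly, then the polynomial hierarchy PH is contained in P/poly. If P = NP, then PH = P.

We also use the minimax theorem, Hoeffding's inequality, Chebyshev's bound $\pi(2^a)\ge 2^a/(2a)$, and the following result.

**Theorem 2.1** ([LLL82]). *Given $a\in\mathbb Q^k$ and a rational $0<\varepsilon<1$, one can find in polynomial time $v\in\mathbb Z^k$ and an integer $q$ with $1\le q\le 2^{k(k+1)/4}\varepsilon^{-k}$ and $\|qa-v\|_\infty\le\varepsilon$.*

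## 3. Ceilings with variable denominators

**Definition 3.1.** The signature $\Sigma^*$ extends $\Sigma$ by the terms $\mathrm{ite}(\varphi,t,t')$ and $\lceil t/d\rceil_D$. Here $\varphi$ is a formula, $t,t',d$ are terms, and $D$ is a positive constant stored in the node. The value of $\lceil t/d\rceil_D$ is $\lceil t/d\rceil$ if $1\le d\le D$, and $0$ otherwise.

Constant denominators give the ceilings of [GLS12]. For $1\le d\le D$, the atom $\lceil t/d\rceil_D+\lceil -t/d\rceil_D\le0$ says that $d$ divides $t$, and we write it $d\mid t$. A $\Sigma^*$-formula can be evaluated at a given integer point in polynomial time.

### 3.1. Solving formulas in the extended signature

The new symbols can be eliminated in polynomial time with fresh variables.

1. Replace $\mathrm{ite}(\varphi,t,t')$ by $u$, and add $(\varphi\to u=t)\wedge(\neg\varphi\to u=t')$.
2. Replace $\lceil t/d\rceil_D$ by $u$. For $0\le j\le\log_2D$, introduce $b_j\in\{0,1\}$ and $u_j$, with $b_j=1\to u_j=u$ and $b_j=0\to u_j=0$. If $1\le d\le D$, require $d=\sum 2^jb_j$ and $t\le\sum2^ju_j<t+d$. Otherwise require $u=0$.

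When each $\varphi_\tau$ is treated separately, the fresh variables are local and the interpolants do not change. So inputs may be given in $\Sigma^*$, while in proofs we may assume that they are in $\Sigma$.

### 3.2. Computing with terms

A *numeral* is a tuple of formulas, read as the sign and binary digits of an integer. The following operations have polynomial size in the number of digits involved.

1. A numeral with digits $b_j$ is multiplied by a term $t$ using $\sum_j2^j\,\mathrm{ite}(b_j,t,0)$, with one more ite for the sign. Taking $t=1$ turns a numeral into a term.
2. For terms with $0\le t<2^et'$, long division gives $\lfloor t/t'\rfloor$ as a numeral, using $e$ comparisons and conditional subtractions. Taking $t'=1$ turns a bounded term into a numeral.
3. For any term $t$ and a numeral $1\le d\le D$, we have $\lfloor t/d\rfloor=-\lceil -t/d\rceil_D$.
4. Polynomial-time functions of numerals are computed by Boolean connectives alone.

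### 3.3. What small formulas cannot express

**Lemma 3.2.** *Let $I$ be a $\Sigma^*$-formula, and fix the values of all its variables but one, $y$. For all sufficiently large $y$, the value of $I$ is computed by an algorithm that runs in time polynomial in $|I|$ and the length of the fixed values. The algorithm accesses $y$ only by asking for $y\bmod Q$, where $Q$ is the product of the in-range denominators met so far.*

*Proof.* Evaluate all nodes in topological order. Represent the value of each term as $(ay+b)/Q$, with known integers $a,b$. Decide atoms by the sign of $a$, or by the sign of $b$ if $a=0$. Linear operations and ite preserve the representation.

Consider $\lceil t/d\rceil_D$. If the representation of $d$ has a nonzero coefficient of $y$, then $d$ is out of range. Otherwise $d$ is a known integer. If it is in range, then $y\bmod Qd$ determines $r=(-t)\bmod d$. The result is $(t+r)/d$, and we replace $Q$ by $Qd$, rescaling all representations.

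All numbers have polynomial length, with a bound independent of $y$. Hence the signs and range tests are correct for all large $y$. ∎

**Example 3.3.** Let $A$ be $(2\le y_2\le2^n)\wedge(y_2\mid y_1)$, and let $B$ be $(2\le y_2\le2^n)\wedge\neg(y_2\mid y_1)$. Suppose that an interpolant has only constant denominators, and let $Q$ be the product of those in range.

Let $y_2$ be a prime $p\le2^n$. By Lemma 3.2, the interpolant is constant on the large multiples $y_1$ of $Q$, which forces $p\mid Q$. Its arithmetic size is therefore at least $\pi(2^n)\ge2^n/(2n)$.

Variable denominators remove this obstacle to interpolation, but they do not make quantifier elimination small.

**Proposition 3.4.** *Every $\Sigma^*$-formula equivalent to $\exists x\,((2\le x\le2^n)\wedge(x\mid y))$ has arithmetic size at least $2^n/(2n)$.*

*Proof.* Take a large $y_0$ congruent to $1$ modulo every prime up to $2^n$. Let $Q$ be the last modulus of Lemma 3.2 at $y_0$. The formula is false at $y_0$, hence at every large $y\equiv y_0\pmod Q$. If a prime $p\le2^n$ did not divide $Q$, some such $y$ would be divisible by $p$. So $\log_2Q\ge\pi(2^n)$. Finally, $Q$ is at most the product of the bounds $D$ in the formula. ∎

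## 4. From integer vectors to frames and tables

Fix a conjunction $\Phi=\varphi_1\wedge\dots\wedge\varphi_m$ of size at most $n$, and preprocess it as in §3.1. Let its atoms be $t_1\le0,\dots,t_s\le0$, where the $t_j$ are integer affine forms. Atoms of different conjuncts are counted separately.

Choose $H=2^{\mathrm{poly}(n)}\ge2$, depending only on $n$, that exceeds the number of variables and bounds the absolute values of all subdeterminants of the coefficient matrix of the $t_j$, constants included. Put
$$L=H^5,\qquad K=H^8,\qquad \ell=\lceil\log_2H\rceil .$$

### 4.1. Separating inequalities from Diophantine equations

**Definition 4.1.** Let $A$ be a conjunction of some of the $\varphi_i$. A *profile* $\alpha$ of $A$ assigns an integer $\alpha_j\in[-L,L]$ to each atom of $A$, so that the truth values $(\alpha_j\le0)$ satisfy $A$. Its *equations* are $t_j=\alpha_j$ for $|\alpha_j|<L$. Its *inequalities* are $t_j\ge L$ for $\alpha_j=L$, and $t_j\le-L$ for $\alpha_j=-L$. The profile is *feasible* if its equations and inequalities have a common rational solution.

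Every integer model of $A$ satisfies the profile obtained by truncating the values of the $t_j$ to $[-L,L]$. Profiles of disjoint sets of conjuncts can be concatenated.

**Lemma 4.2.** *If a profile of $\Phi$ is feasible and its equations have an integer solution, then $\Phi$ has an integer model.*

*Proof.* Put $g_j=-t_j$ if $\alpha_j\le0$, and $g_j=t_j-1$ otherwise. The polyhedron $R=\{g_j\ge0\text{ for all }j\}$ contains the rational solution of the profile. Its integer points satisfy $\Phi$.

Suppose that $g_j$ is bounded above on $R$. By Farkas' lemma, $-\bar g_j=\sum_i\lambda_i\bar g_i$ with $\lambda_i\ge0$, and we may take the $\bar g_i$ that occur to be linearly independent. Cramer's rule gives $\lambda_i\le H$. Thus $g_j\le(H+1)(1+H^2)<L-1$ on $R$.

If $|\alpha_j|=L$, then $g_j\ge L-1$ at the rational solution, so $g_j$ is unbounded on $R$. Hence there is an integer direction $r_j$ with $\bar g_j(r_j)>0$ and $\bar g_i(r_j)\ge0$ for all $i$.

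An integer solution of the equations satisfies $g_i\ge0$ whenever $|\alpha_i|<L$. Adding a large multiple of the sum of the $r_j$ moves it into $R$. ∎

Now let $y$ be a tuple of $k$ variables that includes all those $A$ shares with the rest of $\Phi$. We also write $y$ for an integer value of this tuple. A profile $\alpha$ of $A$ is *feasible at $y$* if it has a rational solution extending $y$.

Write its equations as $Ex=b(y)$, where $x$ consists of the $N$ remaining variables. Let $\Delta(\alpha)$ be the absolute value of a nonzero minor of $E$ of maximal order, chosen by Gaussian elimination. If $E$ has rank $0$, let $\Delta(\alpha)=1$. Then $\Delta(\alpha)\le H$, so it has at most $\ell$ prime factors. By Cramer's rule,
$$\Delta(\alpha)\,u\in E\mathbb Z^N\quad\text{for every integer vector $u$ in the column space of }E. \tag{1}$$

If $\alpha$ is feasible at $y$, the integers $d$ with $d\,b(y)\in E\mathbb Z^N$ form an ideal. Its positive generator is the *denominator* $\mathrm{den}_\alpha(y)$, which is computable in polynomial time. By (1),
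$$\mathrm{den}_\alpha(y)\mid\Delta(\alpha). \tag{2}$$

For profiles of all of $\Phi$, we take $y$ empty and omit it. Let $\Phi=A\wedge B$ be unsatisfiable, and let $\alpha,\beta$ be profiles of $A,B$ that are feasible at the same $y$. Rational solutions of the two sides can be joined. So $\alpha\beta$ is feasible, and Lemma 4.2 gives
$$1<\mathrm{den}_{\alpha\beta}\qquad\text{and}\qquad\mathrm{den}_{\alpha\beta}\mid\mathrm{den}_\alpha(y)\,\mathrm{den}_\beta(y). \tag{3}$$

### 4.2. A normal form for the shared variables

For a prime $p\le H$, let $p^*$ be the largest power of $p$ not exceeding $H$.

**Definition 4.3.** A *frame* is a tuple $F=(v_1,\dots,v_k,c)$ of vectors in $\mathbb Z^k$. A *table* $\rho$ assigns a vector $\rho(p)\in(\mathbb Z/p^*\mathbb Z)^k$ to some of the primes $p\le H$. Two tables are *compatible* if they agree on their common domain. A vector $y\in\mathbb Z^k$ *fits* $(F,\rho)$ if:

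1. $y=c+\sum_ih_iv_i$ for some $h\in\mathbb Z^k$ with $h\equiv\rho(p)\pmod{p^*}$ for all $p\in\mathrm{dom}\,\rho$;
2. for every integer affine form $f$ of norm at most $K$, the sign of $f(y)$ is that of the first nonzero entry of $(\bar f(v_1),\dots,\bar f(v_k),f(c))$, and is zero if there is none.

For example, for large $h$ the vector $(h+3,2h+1)$ fits the frame $v_1=(1,2)$, $v_2=0$, $c=(3,1)$, with the table of residues of $(h,0)$. Tables record residues of $h$ rather than of $y$ so that their entries can be chosen freely.

**Lemma 4.4.** *For every frame $F$ and table $\rho$, some $y$ fits $(F,\rho)$. One can be found in time polynomial in $n$ and the lengths of $F$ and $\rho$.*

*Proof.* Let $Z\ge1$ bound the absolute values of the entries of $F$. Use the Chinese remainder theorem to choose $h_k,\dots,h_1$ in this order. Take $h_i$ to be the least integer with the prescribed residues that exceeds $KZ(1+\sum_{j>i}h_j)$. If $\bar f(v_i)\ne0$, then $h_i\bar f(v_i)$ dominates $f(c)+\sum_{j>i}h_j\bar f(v_j)$. ∎

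**Lemma 4.5.** *Let $y$ and $y'$ fit $(F,\rho)$, and let $\alpha$ be a profile.*

1. *The profile $\alpha$ is feasible at $y$ if and only if it is feasible at $y'$.*
2. *If it is, and $p\in\mathrm{dom}\,\rho$, then $p\mid\mathrm{den}_\alpha(y)$ if and only if $p\mid\mathrm{den}_\alpha(y')$.*

*Proof.*

1. Write the profile as inequalities $\pm(t_j-\alpha_j)\ge0$, each of norm at most $2H^5$. By Farkas' lemma, feasibility at $y$ is decided by the extreme nonnegative combinations that cancel $x$. Each uses at most $H$ inequalities, with integer multipliers at most $H$. It is therefore a form in $y$ of norm at most $2H^7\le K$, and has the same sign at $y$ and $y'$.

2. Since $y\equiv y'\pmod{p^*}$, we have $b(y')=b(y)+p^*u$ for an integer vector $u$ in the column space of $E$. Write $\Delta(\alpha)=p^e\Delta'$ with $p\nmid\Delta'$. Then $p^e\mid p^*$, so (1) gives $\Delta'p^*u\in E\mathbb Z^N$. Hence $\mathrm{den}_\alpha(y')$ divides $\Delta'\,\mathrm{den}_\alpha(y)$. The claim follows by symmetry. ∎

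The next lemma adapts the decomposition of Frank and Tardos [FT87] to integer multipliers.

**Lemma 4.6.** *In polynomial time one can construct $\Sigma^*$-numerals for a frame $F(y)$ and $\Sigma^*$-terms $h_1(y),\dots,h_k(y)$ such that every $y\in\mathbb Z^k$ fits $(F(y),\rho_y)$. Here $\rho_y(p)=h(y)\bmod p^*$ for all primes $p\le H$.*

*Proof.* Put $\varepsilon=1/(4K)$, $Q=2^{k^2}(4K)^k$, $\Theta=2KQ^2$ and $e=\lceil\log_2(4KQ)\rceil$. Start with $w=y$ and $c=0$. In round $i=1,\dots,k$, let $\mu=\|w\|_\infty$. If $\mu\le\Theta$, set $v_i=0$ and $h_i=0$. Otherwise do the following.

1. Pick $j$ with $|w_j|=\mu$. Obtain $a$ by rounding each entry of $w/\mu$ towards zero to a multiple of $2^{-e}$.
2. By Theorem 2.1, find $1\le q\le Q$ and $v_i$ with $\|qa-v_i\|_\infty\le\varepsilon$.
3. Set $h_i=\lfloor\mu/q\rfloor$ and subtract $h_iv_i$ from $w$. Then move the $j$-th entry of $w$ into $c$, leaving $w_j=0$.

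After the last round, add $w$ to $c$. By construction, $y=c+\sum h_iv_i$.

*Bounds.* A zero entry of $w$ gives a zero entry of $v_i$, so it stays zero. Since $a_j=\pm1$, the $j$-th entry of $v_i$ is $\pm q$, and the entry moved into $c$ has absolute value below $Q$. Thus $\|c\|_\infty\le Q$ during the rounds, and each nontrivial round shrinks the support of $w$. At the end, $\|c\|_\infty\le\Theta$. Also $\|v_i\|_\infty\le Q$.

*Signs.* Let $f$ have norm at most $K$. If all $\bar f(v_i)$ vanish, then $f(y)=f(c)$. Otherwise let $i$ be the first index with $\bar f(v_i)\ne0$, and take $c,w$ at the start of round $i$. Then $f(y)=f(c)+\bar f(w)$, and
$$\|qw/\mu-v_i\|_\infty\le\varepsilon+Q2^{-e}\le\frac1{2K}.$$
So $(q/\mu)\bar f(w)$ is within $1/2$ of the nonzero integer $\bar f(v_i)$. Hence $\bar f(w)$ has the same sign as $\bar f(v_i)$, and
$$|\bar f(w)|\ge\frac{\mu}{2q}>KQ\ge|f(c)|.$$

*Size.* Keep $w,\mu,h_i$ as terms and $2^ea,q,v_i,c$ as numerals. Maxima and case distinctions use ite, and every other step is an operation from §3.2. ∎

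### 4.3. From queries to formulas

A *query procedure* receives $F(y)$, adaptively asks for entries of $\rho_y$, and accepts or rejects. It is *efficient* if, given the input formulas, it runs in time $\mathrm{poly}(n)$ with a fixed oracle in PH.

**Lemma 4.7.** *A procedure making at most $R$ queries is expressed by a $\Sigma^*$-formula in $y$ of arithmetic size $(R+1)\,\mathrm{poly}(n)$. If the procedure is efficient, the formula can be taken of total size $\mathrm{poly}(n)$ when NP ⊆ P/poly, and can be constructed in polynomial time when P = NP.*

*Proof.* Start from Lemma 4.6. Given a numeral $p$, compute $p^*$ and turn each $h_i-p^*\lfloor h_i/p^*\rfloor$ into a numeral. This answers a query with a formula of size $\mathrm{poly}(n)$.

The digits of the next query, and the final decision, are Boolean functions of the numerals computed so far. They need only connectives. For an efficient procedure, these functions have polynomial-size circuits if PH ⊆ P/poly, and polynomial-time constructible circuits if PH = P. ∎

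The following is the certificate argument of Blum and Impagliazzo [BI87].

**Lemma 4.8.** *For each frame $F$, let $\mathcal A_F$ and $\mathcal B_F$ be sets of tables with at most $w$ entries each, such that no member of $\mathcal A_F$ is compatible with a member of $\mathcal B_F$. Then a procedure with at most $w^2$ queries accepts whenever $\rho_y$ extends a member of $\mathcal A_{F(y)}$, and rejects whenever $\rho_y$ extends a member of $\mathcal B_{F(y)}$.*

*The procedure depends only on $\mathcal A$ and $w$. It is efficient if $w=\mathrm{poly}(n)$ and membership in $\mathcal A_F$ is in PH.*

*Proof.* Repeat the following $w$ times: if some member of $\mathcal A_F$ is compatible with the answers so far, query all primes in the domain of the first such member. Accept if a compatible member remains at the end.

The claims about acceptance and efficiency are immediate. Suppose that $\rho_y$ extends $\rho'\in\mathcal B_F$. A member of $\mathcal A_F$ that is compatible with the answers disagrees with $\rho'$ at a prime not yet queried. So each round that finds such a member queries a new prime of $\mathrm{dom}\,\rho'$. After $w$ rounds, no compatible member can remain. ∎

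## 5. From LA(ℤ)-interpolation to EUF-interpolation, and back

### 5.1. Reducing to EUF

Let $\Phi=A\wedge B$ be unsatisfiable. For a frame $F$, say that a table $\rho$ with at most $\ell$ entries *certifies* $A$ if $A$ has a profile $\alpha$ such that:

- $\mathrm{dom}\,\rho$ contains all prime factors of $\Delta(\alpha)$;
- at some $y$ fitting $(F,\rho)$, the profile $\alpha$ is feasible and $\mathrm{den}_\alpha(y)=1$.

By (2) and Lemma 4.5, the second condition then holds at every $y$ fitting $(F,\rho)$. By Lemma 4.4, certification is an NP property of $(A,F,\rho)$. Certificates for $B$ are defined in the same way.

**Lemma 5.1.**

1. *If $y$ extends to a model of $A$, then a restriction of $\rho_y$ certifies $A$ for $F(y)$. The same holds for $B$.*
2. *For every frame, a table certifying $A$ is incompatible with every table certifying $B$.*

*Proof.*

1. Take the profile $\alpha$ of the model, and restrict $\rho_y$ to the prime factors of $\Delta(\alpha)$.
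2. Otherwise Lemma 4.4 gives a $y$ that fits the union of the two tables. Both profiles are feasible at $y$ with denominator $1$, contradicting (3). ∎

A *$P$-circuit* is a Boolean circuit that may also contain gates for one uninterpreted Boolean function $P$.

**Theorem 5.2.** *From an inconsistent pair $(A,B)$ of $\Sigma^*$-formulas of size $n$, one can compute in polynomial time an inconsistent pair $(A',B')$ of EUF-formulas with the following property. Every interpolant $I'$ for $(A',B')$ can be turned in polynomial time into a $\Sigma^*$-interpolant for $(A,B)$ of size $|I'|\,\mathrm{poly}(n)$.*

*Proof.* The shared symbols are Boolean variables for the digits of a frame $F$, and a predicate $P$ with Boolean arguments. Read $P(p,i,j)$ as the $j$-th digit of a number representing $\rho(p)_i$. Every interpretation of $P$ then defines a table on all primes up to $H$.

The formula $A'$ says that a restriction of this table certifies $A$ for $F$. Its local variables encode the restriction and the NP witness, so it is a $P$-circuit of polynomial size. Define $B'$ likewise. By Lemma 5.1(2), $A'\wedge B'$ is unsatisfiable.

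To obtain EUF syntax, assert $\mathbf0\ne\mathbf1$ on both sides for two new constants, and pass a Boolean argument $b$ as $\mathrm{ite}(b,\mathbf1,\mathbf0)$. On the domain $\{\mathbf0,\mathbf1\}$, an EUF-interpolant $I'$ is a $P$-circuit of size $O(|I'|)$.

In this circuit, substitute the numerals $F(y)$ for $F$. Replace each $P$-gate by the formula from the proof of Lemma 4.7 that computes the requested digit of $\rho_y$, answering $0$ to ill-formed requests. Call the result $I(y)$. It has the stated size and mentions only shared variables.

If $y$ extends to a model of $A$, then by Lemma 5.1(1) this interpretation of $F$ and $P$ extends to a model of $A'$. So $I(y)$ is true. In the same way, $I(y)$ is false if $y$ extends to a model of $B$. ∎

### 5.2. The converse

**Theorem 5.3.** *LA(ℤ) has polynomial interpolants in $\Sigma^*$ if and only if EUF has polynomial interpolants.*

*Proof.* One direction is Theorem 5.2. For the other, assume that LA(ℤ) has polynomial interpolants in $\Sigma^*$.

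**(1) Factoring has polynomial-size circuits.** Treat Boolean variables as integers in $\{0,1\}$. On such inputs, a $\Sigma^*$-formula is computed by a Boolean circuit of polynomial size. Hence propositional logic has polynomial interpolants. Both "this digit of the sorted prime factorization of the input is 1" and its negation are NP properties. Interpolating between them gives a circuit for that digit.

**(2) Inconsistent pairs of $P$-circuits have polynomial-size interpolating $P$-circuits.** Let $P$ have arity $a$, which by padding we may assume to be large.

We first assign distinct primes $p_w$ to the strings $w\in\{0,1\}^a$. Choose $12a^2$ independent, uniformly random affine maps $g_j:\mathbb F_2^a\to\mathbb F_2^{3a}$, and read their values as integers. Each $g_j(w)$ is prime with probability at least $1/(6a)$. So some $w$ receives no prime with probability at most $2^ae^{-2a}$. Some collision $g_j(w)=g_{j'}(w')$ with $w\ne w'$ occurs with probability at most $144a^42^{-a}$.

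Fix maps for which neither event happens, and let $p_w$ be the first prime among the $g_j(w)$. The map $w\mapsto p_w$ has polynomial-size circuits. So does its partial inverse: solve the linear systems $g_j(w)=p$ and check the solutions.

In the given pair, replace every $P(w)$ by $p_w\mid y$, where $y$ is a single shared integer variable. The resulting pair is inconsistent, so it has an interpolant $I$ of polynomial size. Let $M$ be at least $2^{3a}$ and at least the product of the bounds $D$ in $I$.

Given an interpretation of $P$, choose a large $y$ such that, for every prime power $p^e\le M$,
$$y\equiv\begin{cases}0\pmod{p^e}&\text{if $p=p_w$ for some $w$ with $P(w)$ true,}\\ 1\pmod{p^e}&\text{otherwise.}\end{cases}$$
Then $p_w\mid y$ is equivalent to $P(w)$. For each modulus $Q$ of Lemma 3.2, we can compute $y\bmod Q$ by factoring $Q$, inverting $w\mapsto p_w$, querying $P$ and applying the Chinese remainder theorem. By (1) and Lemma 3.2, a polynomial-size $P$-circuit computes the value of $I$ at $y$. This circuit is an interpolant.

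**(3) EUF has polynomial interpolants.** Let $(A,B)$ be an inconsistent EUF pair of size $n$, where we may assume that $n$ is large. Call the strings in $\{0,1\}^n$ *names*.

Let $A'$ say that $A$ has a model on the set of names in which the shared symbols are given by $P$. That is, $P(f,u_1,\dots,u_r,j)$ is the $j$-th digit of $f(u_1,\dots,u_r)$, or its truth value if $f$ is a predicate. The $P$-circuit $A'$ has local variables for the values of all subterms and atoms, and imposes functional consistency on the local symbols. Define $B'$ likewise. The pair $(A',B')$ is inconsistent, so (2) gives an interpolating $P$-circuit $C$ of polynomial size.

We build an EUF-formula that runs $C$ in a structure $\mathcal M$, naming elements on demand. It maintains a set of *void* names, initially $\{0^n\}$. It also maintains an injective partial map $\nu$ from the other names to $\mathcal M$, stored as a list of names and terms. A gate $P(f,u_1,\dots,u_r,j)$ is handled as follows.

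- Every $u_i\notin\mathrm{dom}\,\nu$ is declared void. If some $u_i$ is void, or the request is ill-formed, the answer is $0$.
- Otherwise we form $f(\nu(u_1),\dots,\nu(u_r))$, selecting the symbol and the stored terms by case distinctions and ite. For a predicate, this is the answer.
- For a function, we compare the result with the stored terms and give it an unused name if it is new. The answer is the $j$-th digit of its name.

The formula has polynomial size and uses only shared symbols. Only $\mathrm{poly}(n)$ of the $2^n$ names are touched.

Suppose that $\mathcal M\models A$. After the run, extend $\nu$ with unused names so that its range contains the values of all terms of $A$. Transport the symbols of $A$ to the names along $\nu$ wherever possible, and use $0^n$ or false elsewhere. This interpretation satisfies $A'$ and agrees with every answer given in the run. Hence the formula is true in $\mathcal M$. By the same argument, it is false in every model of $B$. ∎

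### 5.3. One interpolant for all small $B$

By Proposition 3.4, the strongest consequence of $A$ over $y$ can have exponential arithmetic size. Its effect on small formulas is much cheaper to express.

**Corollary 5.4.** *Let $A$ be a $\Sigma^*$-formula, $y$ a tuple of its variables, and $n\ge|A|$. There is a $\Sigma^*$-formula $I(y)$ of arithmetic size $\mathrm{poly}(n)$ that follows from $A$ and contradicts every $B$ of size at most $n$ that contradicts $A$ and shares only variables of $y$ with it. Such formulas always exist with total size $\mathrm{poly}(n)$ if and only if NP ⊆ P/poly.*

*Proof.* Choose $H$ large enough for all such pairs $(A,B)$. Apply Lemma 4.8 with $w=\ell$ to the certificates of Lemma 5.1, and then apply Lemma 4.7. The procedure is efficient and does not depend on $B$.

For the converse, let $A$ say that the bits $y$ encode a propositional formula satisfied by the local variables. The formulas $B$ may fix $y$ to any unsatisfiable instance. So $I$ decides SAT on $0/1$ inputs. ∎

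## 6. Generating sequences and trees of interpolants

Fix an unsatisfiable conjunction $\Phi=\bigwedge_\tau\varphi_\tau$ of size $n$ on a tree with $m$ nodes. We define real-valued functions that satisfy the tree condition in a quantitative form, and then show that they can be approximated with few queries.

### 6.1. A game on profiles

**Definition 6.1.** Let $y$ be an integer value of $y_\tau$. The *rows* at $(\tau,y)$ are the profiles of $A_\tau$ feasible at $y$. The *columns* are the profiles of $B_\tau$ feasible at $y$.

For a row $\alpha$ and a column $\beta$, let $p(\alpha\beta)$ be the least prime factor of $\mathrm{den}_{\alpha\beta}$, which exists by (3). The *loss* $\lambda(\alpha,\beta,y)$ is $1$ if $p(\alpha\beta)$ divides $\mathrm{den}_\alpha(y)$, and $0$ otherwise. Put
$$u_\tau(y)=\min_\mu\max_\beta\ \mathbb E_{\alpha\sim\mu}\,\lambda(\alpha,\beta,y),$$
where $\mu$ ranges over probability distributions on rows. Set $u_\tau(y)=1$ if there are no rows, and $u_\tau(y)=0$ if there are rows but no columns.

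The prime $p(\alpha\beta)$ depends only on the combined profile. It does not depend on $y$ or on where the tree is cut.

**Lemma 6.2.** *We have $u_{\rm root}=1$. If an integer assignment $\omega$ satisfies $\varphi_\tau$, then*
$$u_\tau(\omega)\le\sum_{\sigma\text{ child of }\tau}u_\sigma(\omega),$$
*where each function is evaluated at the appropriate restriction of $\omega$.*

*Proof.* At the root, $y$ is empty and the only column is the empty profile. So every loss is $1$.

For the inequality, we may assume that every child has a row, since otherwise the right side is at least $1$. For each child $\sigma$, independently draw a row $\alpha_\sigma$ from an optimal distribution, or from any distribution if $\sigma$ has no columns. Let $\gamma$ be the profile of $\varphi_\tau$ at $\omega$. Let $\alpha$ be the concatenation of $\gamma$ and the $\alpha_\sigma$.

Variables of $A_\sigma$ outside $y_\sigma$ occur nowhere else. So rational solutions for the $\alpha_\sigma$ can be joined with $\omega$, and $\alpha$ is a row at $\tau$. Joining solutions of the equations alone shows that $\mathrm{den}_\alpha(\omega)$ divides $\prod_\sigma\mathrm{den}_{\alpha_\sigma}(\omega)$.

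If $\tau$ has no columns, we are done. Otherwise fix a column $\beta$. For each child $\sigma$, let $\beta_\sigma$ consist of $\beta$, $\gamma$ and the rows drawn for the other children. By the same joining argument, $\beta_\sigma$ is a column at $\sigma$. Since $\alpha_\sigma\beta_\sigma=\alpha\beta$, all these pairs have the same prime. Therefore
$$\lambda(\alpha,\beta,\omega)\le\sum_\sigma\lambda(\alpha_\sigma,\beta_\sigma,\omega).$$
The column $\beta_\sigma$ is independent of $\alpha_\sigma$, so the expectation of its summand is at most $u_\sigma(\omega)$. ∎

### 6.2. Approximating the value

**Lemma 6.3.** *For every node $\tau$ and integer $1\le r\le m$, there is an efficient query procedure that accepts whenever $u_\tau(y)\le(r-1)/m$ and rejects whenever $u_\tau(y)\ge r/m$.*

*Proof.* Fix a frame $F$. By Lemma 4.5(1), it determines the rows and columns. Say that a table *covers* a profile $\alpha$ if its domain contains all prime factors of $\Delta(\alpha)$.

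**(1) If $\rho$ covers $\alpha$ or covers $\beta$, then $\lambda(\alpha,\beta,y)$ is the same for all $y$ fitting $(F,\rho)$.** Let $p=p(\alpha\beta)$. If $p\in\mathrm{dom}\,\rho$, use Lemma 4.5(2). Otherwise there are two cases.

- If $\rho$ covers $\alpha$, then $p\nmid\mathrm{den}_\alpha(y)$ by (2), and the loss is $0$.
- If $\rho$ covers $\beta$, then $p\nmid\mathrm{den}_\beta(y)$. By (3), $p\mid\mathrm{den}_\alpha(y)$, and the loss is $1$.

Thus $\ell$ table entries determine an entire row or an entire column of the game.

**(2) Certificates.** Put $\theta=(r-\frac12)/m$. Choose $T=\mathrm{poly}(n)$ with
$$(2L+1)^s\,e^{-T/(2m^2)}<1 .$$
Define two sets of tables with at most $T\ell$ entries.

- A table is in $\mathcal A_F$ if it covers rows $\alpha_1,\dots,\alpha_T$ whose average loss against every column is below $\theta$.
- A table is in $\mathcal B_F$ if it covers columns $\beta_1,\dots,\beta_T$ against which every row has average loss above $\theta$. If there are no rows, $\mathcal B_F$ consists of the empty table instead.

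Repetitions are allowed, and the averages are well defined by step (1). They can be evaluated at the vector supplied by Lemma 4.4, using an NP oracle to find $p(\alpha\beta)$. So membership in $\mathcal A_F$ is in PH.

**(3) Members of $\mathcal A_F$ and $\mathcal B_F$ are incompatible.** If there are no rows, then $\mathcal A_F$ is empty. Otherwise, suppose that two members are compatible, and take a $y$ fitting their union. The average of $\lambda(\alpha_i,\beta_j,y)$ over all $i,j$ is then both below and above $\theta$, which is impossible.

**(4) Certificates exist.** Let $F=F(y)$, and suppose that $u_\tau(y)\le(r-1)/m$. This is less than $1$, so there are rows. Draw $T$ rows independently from an optimal distribution, or from any distribution if there are no columns.

By Hoeffding's inequality, their average loss against a given column is at least $\theta$ with probability at most $e^{-T/(2m^2)}$. There are at most $(2L+1)^s$ columns, so some sample works for all of them. Hence a restriction of $\rho_y$ lies in $\mathcal A_F$.

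Now suppose that $u_\tau(y)\ge r/m$. If there are no rows, the empty table lies in $\mathcal B_F$. Otherwise there are also columns, since $u_\tau(y)>0$. The minimax theorem gives a distribution on columns against which every row has expected loss at least $r/m$. Sampling from it in the same way gives a restriction of $\rho_y$ in $\mathcal B_F$.

Lemma 4.8 with $w=T\ell$ completes the proof. ∎

### 6.3. From values to interpolants

**Theorem 6.4.** *Every unsatisfiable tree of $\Sigma^*$-formulas of total size $n$ has a tree interpolant in $\Sigma^*$ of arithmetic size $\mathrm{poly}(n)$. If NP ⊆ P/poly, it has one of total size $\mathrm{poly}(n)$. If P = NP, one can be computed in polynomial time.*

*Proof.* Let $m_\tau$ be the number of nodes in the subtree at $\tau$. Apply Lemma 6.3 with $r=m_\tau$, and let $I_\tau(y_\tau)$ express the procedure as in Lemma 4.7. That lemma gives the bounds on size and time. It remains to check the two interpolation conditions.

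1. Since $u_{\rm root}=1=m_{\rm root}/m$, the formula $I_{\rm root}$ is false.
2. Let $\omega$ satisfy $\varphi_\tau$, and also $I_\sigma$ for every child $\sigma$. Then $u_\sigma(\omega)<m_\sigma/m$ for each child. By Lemma 6.2,
$$u_\tau(\omega)\le\sum_\sigma\frac{m_\sigma}m=\frac{m_\tau-1}m ,$$
so $\omega$ satisfies $I_\tau$. ∎

The theorem also has a consequence in the original signature of [GLS12].

**Corollary 6.5.** *Every unsatisfiable tree of $\Sigma^*$-formulas of total size $n$ has a tree interpolant whose members are decision trees of depth $\mathrm{poly}(n)$. Each test is an inequality of size $\mathrm{poly}(n)$ without ite, whose ceilings have constant denominators.*

*Proof.* Test the atoms of each $I_\tau$ in topological order. On every branch, the earlier outcomes resolve each ite and fix each numeral in the next atom. All denominators in our construction are numerals. ∎

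## 7. Related Work

Ceiling interpolants come from [GLS12], which builds on Pudlák's interpolation for cutting planes [Pud97]. Diophantine equations are treated in [JCG08], and are combined with rational reasoning in [KLR10]. Proofs with mixed literals and mixed cuts are handled in [CHN13, CH15]. For $0/1$ programs, Gläser and Pfetsch [GP24] obtain quasi-polynomial monotone real circuits from general branch-and-bound trees. Rümmer [Rüm26] surveys the area. These methods start from a refutation, whereas Theorem 6.4 is stated in terms of the input alone.

A block of existential quantifiers can be eliminated at singly exponential cost [HKM+24, CMS24]. The use of doubly exponential periods for lower bounds appears in [HKM+24], and §3.3 adapts it to our signature.

The closest analogues of our upper bounds concern the reals. They are the polynomial-depth linear decision trees of Meyer auf der Heide [Mey84] and the transfer theorems of Fournier and Koiran [FK00]. Those results decide existential formulas exactly. Proposition 3.4 shows that this is impossible with polynomial arithmetic size in $\Sigma^*$, so over the integers the freedom of interpolation is essential.

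Several of our tools are borrowed. Dropping unbounded inequalities, as in Lemma 4.2, is also used by Bromberger [Bro18]. Lemma 4.6 follows [FT87]. The argument of Lemma 4.8 is from [BI87], and was found independently by Hartmanis and Hemachandra and by G. Tardos. Sparse near-optimal strategies are due to Althöfer [Alt94] and to Lipton and Young [LY94]. To our knowledge, the equivalence with EUF, the game on profiles and the resulting bounds for interpolants are new.

## 8. Conclusions

With if-then-else terms and bounded variable denominators, interpolation over unbounded integers reduces to interpolation for uninterpreted functions. Polynomial-size interpolants exist for both theories or for neither. The arithmetic part of an interpolant can always be kept polynomial, even along sequences and trees, although this fails for quantifier elimination.

The polynomials have high degree, and we make no claim about practical performance. We leave open whether EUF can be replaced by propositional logic in Theorem 5.3.
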